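# A cryptographic barrier to compressed sensing via approximate auto-encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Jalali and Yuan showed that projected gradient descent (PGD) recovers a signal from roughly $40k\log\frac1\delta$ Gaussian measurements when a Lipschitz generative function $g:[0,1]^k\to\mathbb R^n$ represents it with distortion $\delta$. Their proof uses the exact projection onto the range of $g$, while their algorithm approximates it by an auto-encoder $g\circ f$. Call the auto-encoder $\kappa$-accurate if it moves every point by at most $\kappa$ times its distance to that range.

Assume that the decisional Diffie–Hellman problem or learning with errors is hard for polynomial-size circuits. Fix small $\eta,\gamma>0$, and let $n^\gamma\le k\le n$ and $1-\kappa^{-2}\ge n^{-1/2+\gamma}$. We construct $\kappa$-accurate auto-encoders, made of deep ReLU networks of polynomial size, with a planted signal that no polynomial-time method recovers from $(\frac14-\eta)(1-\kappa^{-2})n$ measurements. The method may inspect all the weights, the sensing matrix may be any matrix chosen independently of the networks, and the noise may be exponentially small. In the other direction, for bounded $\kappa$ and Gaussian matrices, preconditioned PGD converges once the number of measurements exceeds both $(1+\eta)(1-\kappa^{-2})n$ and the usual term of order $k\log\frac1\delta$. The cost of an inexact projection is therefore determined up to a factor of about four.

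## I. Introduction

### A. Problem statement

In compressed sensing (CS), a signal $\mathbf x$ from a class $\mathcal Q\subset\mathbb R^n$ must be estimated from $\mathbf y=A\mathbf x+\mathbf z$, where $A$ has $m<n$ rows and $\mathbf z$ is noise. The class can be described by a generative function (GF) $g:[0,1]^k\to\mathbb R^n$ whose range passes close to all of its members.

Peng, Jalali and Yuan [1] analyze two recovery methods based on a Lipschitz GF. Without noise, exhaustive search needs little more than $k$ measurements. PGD needs roughly $40k\log\frac1\delta$, provided that every iteration computes a nearest point of the range of $g$. That computation is non-convex, so they train an encoder network $f$ to approximate it and use the auto-encoder (AE) $g\circ f$ as the projection. They call the result AE-PGD.

Does the guarantee survive this substitution? Suppose that training has gone very well, so that the AE solves the projection problem to within one percent on *every* input. PGD itself can stall on such an approximation [6]. But a recovery method need not be PGD, and need not treat the networks as black boxes. It could differentiate them, optimize over their hidden layers, relax them to a convex program, or use them to train a better encoder.

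We show that, under a standard cryptographic assumption, no efficient method restores the guarantee. In the worst case over polynomial-size networks and signals in their range, a one percent error forces more than $0.0049n$ measurements, even if $k=n^{0.01}$. More generally, a small relative error $\varepsilon\ge n^{-1/2+\gamma}$ costs between about $\varepsilon n/2$ and $2\varepsilon n$ Gaussian measurements.

The hard AE is a simple function. Its range is the segment from $\mathbf 0$ to $\mathbf x$, and it returns $\mathbf 0$ unless its input correlates with $\mathbf x$. The difficulty is to publish weights for this function without revealing $\mathbf x$ to someone who also holds $\mathbf y$. The weights contain an encryption of $\mathbf x$, and the key is written into $\mathbf x$ by a code with two properties:

1. Every vector whose cosine with $\mathbf x$ is slightly above $2\sqrt{m/n}$ yields the key in polynomial time.
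2. Measurements can be generated without the key, and later explained, efficiently, as the measurements of a signal carrying any given key.

The first property makes the AE accurate on all inputs. The second reduces recovery to breaking the encryption.

### B. Notations

Bold letters are vectors. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $(a)_+=\max\{a,0\}$, and TV is total variation distance. A dyadic number is an integer divided by a power of two. We store such numbers in two's complement, so that each is a fixed linear combination of its digits. A ReLU network is a feed-forward composition of affine maps and $(\cdot)_+$ with dyadic weights, and its size includes their digits. Asymptotic notation refers to $n\to\infty$ with $\eta$ and $\gamma$ fixed.

### C. Paper organization

Section II states the lower bound and its consequences. Section III gives the upper bound for a version of AE-PGD. Section IV discusses earlier work and the origins of the tools used. The proofs are in Section V, and Section VI concludes.

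## II. Recovery using AEs

As in [1], a GF $g$ covers $\mathcal Q$ with distortion $\delta$ if every member of $\mathcal Q$ is within distance $\sqrt n\,\delta$ of $g([0,1]^k)$. We measure an encoder by how well it solves the projection problem.

**Definition 1.** For $\kappa\ge1$, an AE with encoder $f:\mathbb R^n\to[0,1]^k$ and decoder $g$ is *$\kappa$-accurate* if
$$\|\mathbf v-g(f(\mathbf v))\|\le\kappa\min_{\mathbf u\in[0,1]^k}\|\mathbf v-g(\mathbf u)\|\qquad\text{for all }\mathbf v\in\mathbb R^n .$$

Theorem 2 of [1] concerns $\kappa=1$.

An *efficient recovery method* is a family of randomized Boolean circuits of size polynomial in $n$. It receives the weights of $f$ and $g$, and polynomially many bits computed from $(A,\mathbf y)$ in any way. It outputs an estimate $\hat{\mathbf x}$. This includes all polynomial-time algorithms.

We use encryption that remains secure when the message depends on the key.

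**Assumption 1.** For every polynomial $S$ there is a polynomial-time encryption scheme with keys $s\in\{0,1\}^\lambda$ and messages of up to $S(\lambda)$ bits, with the following properties. Decryption is deterministic and is correct with probability $1-o(1)$. For every sequence of circuits $F$ of size at most $S(\lambda)$, polynomial-size circuits have advantage $o(1)$ in distinguishing $\mathrm{Enc}_s(F(s))$ from an encryption of the zero string of the same length, where $s$ is a freshly generated key.

This is a one-message form of bounded key-dependent message security. Barak, Haitner, Hofheinz and Ishai [13] proved that it follows from either the decisional Diffie–Hellman assumption or the learning with errors assumption, both taken here against polynomial-size circuits. See also [14].

For a sampling rate $p\in(0,1)$, define
$$\Gamma(p)\triangleq\sqrt p\,\bigl(2-e^{-\nu/2}\bigr),\qquad \nu\triangleq\frac1p-1 .$$
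Clearly $\sqrt p\le\Gamma(p)\le2\sqrt p$. Also $\Gamma(p)<1$, because $2-e^{-\nu/2}$ and $\sqrt{1+\nu}$ agree at $\nu=0$ and the first has the smaller derivative for $\nu>0$.

**Theorem 1.** *Suppose that Assumption 1 holds. Fix $\eta\in(0,1)$ and $\gamma\in(0,\frac12)$. Let $m$, $k$ and $\kappa$ depend on $n$ and satisfy*
$$n^{1/2+\gamma}\le m<n,\qquad n^\gamma\le k\le n,\qquad \sqrt{1-\kappa^{-2}}\ge(1+\eta)\,\Gamma(m/n).$$
*A randomized procedure, running in time polynomial in $n$, outputs ReLU networks $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^k\to\mathbb R^n$ and a signal $\mathbf x$ with the following properties.*

1. *With probability $1-o(1)$, the pair $(f,g)$ is a $\kappa$-accurate AE, $g(f(\mathbf x))=\mathbf x$ and $\|\mathbf x\|=1+o(1)$. On the same event, $g$, $f$ and $g\circ f$ are Lipschitz with constants $2$, $2\kappa$ and $\kappa$, respectively.*
2. *Let $A$ have at most $m$ rows and be deterministic, or random and independent of the procedure. Let $\mathbf y=A\mathbf x+\mathbf z$, where $\mathbf z$ is fresh $\mathcal N(\mathbf 0,\sigma^2I)$ noise, $\sigma>0$ and $\sigma\ge2^{-n}\|A\|$. Then every efficient recovery method satisfies*
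$$\mathrm P\bigl(\|\hat{\mathbf x}-\mathbf x\|<\|\mathbf x\|/\kappa\bigr)=o(1).$$

The proof is in Section V-A. For $\kappa$ near one, the conclusion says that efficient methods do hardly better than the estimate $\hat{\mathbf x}=\mathbf 0$.

**Corollary 1.** *Suppose that Assumption 1 holds, and fix $\eta\in(0,\frac14)$ and $\gamma\in(0,\frac12)$. If $n^\gamma\le k\le n$ and $1-\kappa^{-2}\ge n^{-1/2+\gamma}$, the conclusions of Theorem 1 hold with*
$$m=\bigl\lfloor(\tfrac14-\eta)(1-\kappa^{-2})\,n\bigr\rfloor .$$

*Proof.* Apply Theorem 1 with $\gamma/2$ in place of $\gamma$, using $\Gamma(p)\le2\sqrt p$ and $(1+\eta)\sqrt{1-4\eta}\le1$. ∎

Since $\Gamma(p)<1$, every sampling rate below one is hard for some constant $\kappa$. Hardness at every rate also holds for decoders that embed the entire latent space with bounded distortion and come with an exact inverse.

**Corollary 2.** *Suppose that Assumption 1 holds. Fix $p\in(0,1)$ and $\gamma\in(0,\frac12)$, and let $k=\lceil n^\gamma\rceil$. For some constant $C$, one can sample in polynomial time ReLU networks $\tilde f:\mathbb R^n\to\mathbb R^k$ and $\tilde g:\mathbb R^k\to\mathbb R^n$ and a signal, with the following properties. With probability $1-o(1)$, both networks are $C$-Lipschitz, $\tilde f\circ\tilde g$ is the identity on $\mathbb R^k$, and the signal is in the range of $\tilde g$. From $pn$ measurements of the kind in Theorem 1, every efficient recovery method attains relative error below $1/C$ with probability $o(1)$.*

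*Proof.* Apply Theorem 1 in dimension $n-k$, with a fixed sampling rate in $(p,1)$, a small $\eta$ and a large constant $\kappa$. Put
$$\tilde g(\mathbf u)=\bigl(\mathbf u-f(g(\mathbf u)),\,g(\mathbf u)\bigr),\qquad \tilde f(\mathbf v_1,\mathbf v_2)=\mathbf v_1+f(\mathbf v_2).$$
Then $\tilde f(\tilde g(\mathbf u))=\mathbf u$ and $\tilde g(f(\mathbf x))=(\mathbf 0,\mathbf x)$. A method that recovers $(\mathbf 0,\mathbf x)$ from these networks recovers $\mathbf x$ from $f$ and $g$. ∎

**Remark 1.** The signal in Theorem 1 is planted, and is not the output of $g$ on a typical latent vector. This is the relevant setting for the guarantees of [1], which hold for each signal in the class. The networks have polynomial depth, so the theorem makes no claim about two-layer networks such as those trained in [1].

**Remark 2.** The construction needs some noise, or some limit on the precision of $\mathbf y$. The planted signal is dyadic, and lattice reduction recovers such vectors from sufficiently precise Gaussian measurements [23].

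## III. AE-PGD with an inexact projection

Let $A^\dagger$ be the pseudo-inverse of $A$. Starting from any $\hat{\mathbf x}^0\in g([0,1]^k)$, iterate
$$\mathbf s^{t+1}=\hat{\mathbf x}^t+\frac nmA^\dagger(\mathbf y-A\hat{\mathbf x}^t),\qquad \hat{\mathbf x}^{t+1}=g(f(\mathbf s^{t+1})).$$
This is AE-PGD after the rows of $A$ have been orthogonalized.

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following holds. Let $(f,g)$ be $\kappa$-accurate, with $k\le n$. Let $g$ be $L$-Lipschitz and cover $\mathcal Q$ with distortion $\delta>0$. Fix $\mathbf x\in\mathcal Q$ and $\epsilon\in(0,1)$, and let $\mathbf y=A\mathbf x+\mathbf z$, where $A$ has i.i.d. centered Gaussian entries. Suppose that*
$$n\ge m\ge\max\Bigl\{(1-\kappa^{-2})n,\;C\epsilon^{-2}k\ln(2+L/\delta)\Bigr\},$$
*and define $\chi\triangleq\sqrt{(\kappa^2-1)(n/m-1)}$. With probability at least $1-e^{-c\epsilon^2m}$, for all $t\ge0$,*
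$$\|\hat{\mathbf x}^{t+1}-\mathbf x\|\le(\chi+4\kappa\sqrt\epsilon)\|\hat{\mathbf x}^t-\mathbf x\|+\frac{C\kappa}{\sqrt\epsilon}\Bigl(\frac nm\Bigr)^{3/2}\bigl(\sqrt n\,\delta+\|A^\dagger\mathbf z\|\bigr).$$

The proof, in Section V-B, follows standard lines. Its purpose is to show how close Theorem 1 is to optimal. If $m\ge(1+\eta)(1-\kappa^{-2})n$, then $\chi^2\le1/(1+\eta)$. For bounded $\kappa$ and a small constant $\epsilon$, the iteration then converges linearly to a neighborhood of $\mathbf x$.

**Remark 3.** Theorem 2 applies to the AEs of Theorem 1, with $L=2$ and, say, $\delta=n^{-3}$. For fixed $\kappa$, $k=\lceil n^\gamma\rceil$ and exponentially small noise, the two theorems give the following sampling rates.

| $\kappa$ | Hard under Assumption 1 for $m/n$ up to | AE-PGD converges for $m/n$ above |
|---|---|---|
| 1.01 | 0.0049 | 0.0198 |
| 1.1 | 0.043 | 0.174 |
| 2 | 0.22 | 0.75 |
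| 10 | 0.60 | 0.99 |

## IV. Related work

CS with GFs was introduced in [2], and PGD with an exact projection was analyzed in [3] and [1]. The lower bounds in [4] and [5] are information-theoretic. They are of order $k$ times a logarithm, which is all that an argument allowing exhaustive search can give.

Inexact projections have mostly been studied through sufficient conditions. Additive errors are treated in [7] and [8], multiplicative errors in [9], and restricted Lipschitz conditions in [10]. The closest negative result is due to Hegde, Indyk and Schmidt [6]. They show that an approximate projection oracle may return zero and thereby trap iterative hard thresholding. Our AE exploits the same freedom. Their result concerns one algorithm and an oracle. Theorem 1 covers every efficient method and hands it the networks, at the price of a cryptographic assumption.

Hardness results for inverting a GF, such as those in [11], show that the projection itself can be hard to compute. Here an efficient, nearly optimal projection is supplied. Gupta, Jalal, Parulekar, Price and Xun [12] use one-way functions to show that posterior sampling can be intractable for a prior with a good diffusion model. In their example the prior and the sensing matrix are designed together. Our model is drawn independently of the matrix, has a latent dimension far below $m$, and gives a threshold that an algorithm matches within a constant factor.

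The proof borrows several ideas. The signal is a sparse superposition codeword with exponentially decaying power [15], [16], binned as in wiretap coding [17]. Measurements are explained after the fact using soft covering [18] and the likelihood encoder [19]. Hiding a key in a polynomial that nearby inputs can decode is the idea of the fuzzy vault [20]. The shifted grids in Lemma 4 are a known device for simulating Boolean circuits by continuous ones; see [22].

## V. Proofs

We use standard Gaussian concentration, bounds on the norm of a Gaussian matrix, and the Johnson–Lindenstrauss inequality [25]. The proof of Theorem 1 rests on four lemmas, in which $n$ is assumed to be large. The first is a Gaussian case of soft covering.

**Lemma 1.** *Fix $\epsilon\in(0,1)$. Let $m\ge\sqrt n$, $h=12\ln n/(\epsilon^2m)$ and $M=\lceil e^{(1/2+3\epsilon)mh}\rceil$. Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_M$ be i.i.d. $\mathcal N(\mathbf 0,I_m)$, and let $\mu$ be the uniform mixture of the laws $\mathcal N(\sqrt h\,\boldsymbol\zeta_i,(1-h)I_m)$. Then $\mathrm E\,\mathrm{TV}(\mu,\mathcal N(\mathbf 0,I_m))\le2n^{-3}$.*

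*Proof.* Let $\Lambda(\boldsymbol\zeta,\cdot)$ be the density of $\mathcal N(\sqrt h\boldsymbol\zeta,(1-h)I)$ with respect to $\mathcal N(\mathbf 0,I)$. Split $\Lambda$ according to whether it exceeds $e^a$, where $a=(\frac12+2\epsilon)mh$. The lower part has second moment at most $e^a$. Bound the fluctuation of its average by the standard deviation, and that of the upper part by twice its mean. This gives
$$\mathrm E\,\mathrm{TV}\le\tfrac12\sqrt{e^a/M}+\mathrm P\bigl(\ln\Lambda(\boldsymbol\zeta,\mathbf Y)>a\bigr),$$
where $\mathbf Y=\sqrt h\boldsymbol\zeta+\sqrt{1-h}\,\mathbf Z$ with $\boldsymbol\zeta$ and $\mathbf Z$ independent and standard normal. The first term is at most $n^{-3}$. For the second,
$$\ln\Lambda(\boldsymbol\zeta,\mathbf Y)=-\tfrac m2\ln(1-h)+\tfrac12\langle\mathbf Y-\mathbf Z,\mathbf Y+\mathbf Z\rangle .$$
The constant is at most $(\frac12+\epsilon)mh$. The vectors $\mathbf Y\mp\mathbf Z$ are independent, with coordinate variances $2(1\mp\sqrt{1-h})$. Hence the last term has moment generating function $(1-t^2h)^{-m/2}\le e^{t^2mh}$ for $|t|\le1$. Chernoff's bound with $t=\epsilon/2$ shows that it exceeds $\epsilon mh$ with probability at most $e^{-\epsilon^2mh/4}=n^{-3}$. ∎

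Let $\mathbb F$ be a finite field. Given $\ell$ distinct points of $\mathbb F^2$, the Guruswami–Sudan algorithm [21] lists all polynomials of degree less than $\lambda$ whose graphs contain more than $\sqrt{\lambda\ell}$ of them. It runs in time polynomial in $\ell$, $\lambda$ and $|\mathbb F|$.

Consider finitely many items, each with a label in $\mathbb F^2$ and a real score. The *ranked decoder* sorts the items by decreasing score and, for every $\ell$, runs this algorithm on the labels of the first $\ell$ items. Its output does not change if all scores are multiplied by a positive number.

**Lemma 2.** *Suppose that the $\ell$-th largest score is at most $\theta+2/\sqrt\ell$ for every $\ell$. Let $\pi$ be a polynomial of degree less than $\lambda$ that the ranked decoder does not list. Then the scores $\phi_1,\dots,\phi_B$ of any $B$ items with distinct labels on the graph of $\pi$ satisfy*
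$$\sum_{j=1}^B(\phi_j-\theta)_+\le2\sqrt\lambda\,(1+\ln B).$$

*Proof.* Let $\ell_i$ be the overall rank of the $i$-th best of these items. Since $\pi$ is not listed, $i\le\sqrt{\lambda\ell_i}$. The score of that item is therefore at most $\theta+2\sqrt\lambda/i$. Sum over $i$. ∎

The next lemma describes the function that the AE will compute. Let $d\le n$, and let $G$ be a dyadic matrix such that
$$\bigl|\|G\mathbf v\|_1-\|\mathbf v\|\bigr|\le n^{-2}\|\mathbf v\|\qquad\text{for all }\mathbf v\in\mathbb R^d.\tag{1}$$

**Lemma 3.** *Let $\kappa=O(1)$ and $T\triangleq\sqrt{\kappa^2-1}\ge n^{-1/2}$. Suppose that $\mathbf x,\boldsymbol\xi\in\mathbb R^d$ and $\vartheta\in\mathbb R$ satisfy*
$$\tfrac12\le\|\mathbf x\|\le2,\quad\langle\boldsymbol\xi,\mathbf x\rangle=1,\quad\Bigl\|\boldsymbol\xi-\frac{\mathbf x}{\|\mathbf x\|^2}\Bigr\|\le n^{-2},\quad T-\tfrac2n\le\vartheta\|\mathbf x\|\le T-\tfrac1n .\tag{2}$$
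*Define*
$$\beta(\mathbf v)\triangleq\Bigl(\langle\boldsymbol\xi,\mathbf v\rangle-\vartheta\,\bigl\|G(\mathbf v-\langle\boldsymbol\xi,\mathbf v\rangle\mathbf x)\bigr\|_1\Bigr)_+ .\tag{3}$$
*Then:*

*(a) $\beta(t\mathbf x)=t$ for $t\ge0$, and $\beta$ is $(\kappa/\|\mathbf x\|)$-Lipschitz.*

*(b) If $\beta(\mathbf v)>0$, the cosine between $\mathbf v$ and $\mathbf x$ exceeds $\sqrt{1-\kappa^{-2}}-3/n$.*

*(c) For all $\mathbf v$, $\|\mathbf v-\min\{\beta(\mathbf v),1\}\mathbf x\|\le\kappa\min_{a\in[0,1]}\|\mathbf v-a\mathbf x\|$.*

*Proof.* Write $\mathbf v=t\mathbf x+\mathbf v_\perp$ with $\mathbf v_\perp\perp\mathbf x$. Then $\beta(\mathbf v)=(t')_+$, where $t'=t-\psi(\mathbf v_\perp)/\|\mathbf x\|$ and
$$\psi(\mathbf v_\perp)=\|\mathbf x\|\Bigl(\vartheta\|G(\mathbf v_\perp-\langle\boldsymbol\xi,\mathbf v_\perp\rangle\mathbf x)\|_1-\langle\boldsymbol\xi,\mathbf v_\perp\rangle\Bigr).$$
We have $|\langle\boldsymbol\xi,\mathbf v_\perp\rangle|\le n^{-2}\|\mathbf v_\perp\|$. By (1) and (2), $\psi$ is therefore $T$-Lipschitz on $\mathbf x^\perp$, and
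$$(T-3/n)\|\mathbf v_\perp\|\le\psi(\mathbf v_\perp)\le T\|\mathbf v_\perp\|.$$

Part (a) follows from the Cauchy–Schwarz inequality and $1+T^2=\kappa^2$.

If $\beta(\mathbf v)>0$, then $t\|\mathbf x\|>(T-3/n)\|\mathbf v_\perp\|$. This gives (b), because $T\mapsto T/\sqrt{1+T^2}$ is increasing and $1$-Lipschitz.

For (c), let $\bar t$ be the point of $[0,1]$ nearest to $t$. The number $\min\{\beta(\mathbf v),1\}$ lies between $t'$ and $\bar t$. By convexity, the left side of (c) is at most the larger of $\|\mathbf v-t'\mathbf x\|$ and $\|\mathbf v-\bar t\mathbf x\|$. The first is at most $\kappa\|\mathbf v_\perp\|$, and the second is the distance to the segment. ∎

The last lemma shows that a network can compute $\beta$ exactly without storing its parameters. Let the digits of dyadic $\mathbf x$, $\boldsymbol\xi$ and $\vartheta$ occupy known positions in a binary string $\omega$ of polynomial length. Let $\mathcal C$ be a Boolean circuit that maps vectors in $[-2,2]^d$, given with $\lceil 6\log_2 n\rceil$ fractional digits, to strings of that length.

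**Lemma 4.** *From $\mathcal C$ and $G$ alone, one can build in polynomial time a ReLU network $\Psi$ with the following properties.*

*(a) Suppose that $\mathcal C$ outputs only $\omega$ or the zero string. Suppose also that it outputs $\omega$ on every input within $\ell_\infty$ distance $n^{-3}$ of some $\mathbf v$ with $\|\mathbf v\|_\infty=1$ and $\beta(\mathbf v)>0$. Then $\Psi(\mathbf v)=\beta(\mathbf v)\,\omega$ for all $\mathbf v\in\mathbb R^d$.*

*(b) If $\mathcal C$ always outputs the zero string, then $\Psi\equiv\mathbf 0$.*

*Proof.* First consider inputs with $\|\mathbf v\|_\infty=1$. Let $\Delta$ be the largest power of two not exceeding $n^{-3}$, and $\iota$ the largest not exceeding $\Delta/(4n+4)$. For $r=0,\dots,n$, consider the grid $(4r\iota+\Delta\mathbb Z)\cap[-2,2]$. Let $d_r(\mathbf v)$ be the least distance between a coordinate of $\mathbf v$ and a point of grid $r$. A ReLU network of polynomial size computes $d_r$. Different grids are at least $4\iota$ apart and there are at most $n$ coordinates, so $d_r(\mathbf v)\ge2\iota$ for some $r$.

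We build one branch for each $r$. It computes $\min\{((v_i-a)/\iota)_+,1\}$ for all coordinates $i$ and all points $a$ of grid $r$. If $d_r\ge\iota$, these values are bits, and they specify $\mathbf v$ rounded down to the grid. ReLU units simulate Boolean gates exactly on bits, so the branch can apply $\mathcal C$ to the rounded vector.

For a bit $b$ and a real number $|a|\le K$,
$$ab=(a-K(1-b))_+-(-a-K(1-b))_+ .$$
Take $K$ to be a power of two, with polynomially many digits, that bounds all quantities arising in (3) for all values of the digits. Using this identity, the branch evaluates (3) with the digits output by $\mathcal C$, and multiplies the result by each output bit. Call the resulting vector $\mathbf o_r$. Define, coordinatewise,
$$\Psi(\mathbf v)=\max_r\bigl(\min\{\mathbf o_r,\;K(d_r/\iota-1)\}\bigr)_+ .$$

A branch with $d_r\le\iota$ contributes zero. In case (a), every other branch has $\mathbf o_r\in\{\mathbf 0,\beta(\mathbf v)\omega\}$, and a branch with $d_r\ge2\iota$ contributes exactly $\beta(\mathbf v)\omega$. In case (b), every branch contributes zero.

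Finally, multiply every bias by $\|\mathbf v\|_\infty$, which a ReLU network without biases computes. The new network is positively homogeneous and is unchanged where $\|\mathbf v\|_\infty=1$. Since $\beta$ is also positively homogeneous, both conclusions extend to $\mathbb R^d$. ∎

### A. Proof of Theorem 1

We may decrease $\eta$ and $\gamma$ to rational values. Let $p=m/n$. Decreasing $\kappa$ strengthens all conclusions, so we replace it by the value for which
$$\rho\triangleq\sqrt{1-\kappa^{-2}}=(1+\eta/2)\,\Gamma(p).$$
Then $n^{-1/4}\le\rho\le(1+\eta/2)/(1+\eta)$, so $\kappa$ meets the requirements of Lemma 3. The other parameters are set as follows.

- Let $\epsilon=\eta/16$, and take $h$ and $M$ from Lemma 1. Note that $M$ is polynomial in $n$.
- Let $B=\lceil h^{-1}\ln((\ln n)/p)\rceil$. Since $p\ln(1/p)\le1$, we have $B=o(n)$.
- Let $a_j=\sqrt h\,(1-h)^{(j-1)/2}$ for $j\le B$, and $\tau=(1-h)^{B/2}$. Then $\sum_ja_j^2+\tau^2=1$ and $\tau^2=(1+o(1))p/\ln n$.
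- Let $\lambda=\lfloor n^{\gamma/4}\rfloor$. Since $m\ge n^{1/2+\gamma}$, we have $\sqrt{h\lambda}\,\ln n=o(\sqrt p)$.
- Let $\mathbb F$ be a field of characteristic two with $n\le|\mathbb F|<2n$. Identify $1,\dots,B$ with distinct elements of $\mathbb F$.
- Let $\mathbb F'$ be a field whose size $q$ is a power of four, with $k/16<q^2\le k$.

The polynomial $S$ of Assumption 1 is fixed in Step 5.

**Step 1: The signal.** For every $j\le B$ and $a\in\mathbb F$, draw a *bin* $\mathcal B_{j,a}$ of $M$ independent $\mathcal N(\mathbf 0,I_n/n)$ vectors. We call these vectors *atoms* and give each the label $(j,a)$.

Generate a key $s$. Let $\pi_s$ be the polynomial of degree less than $\lambda$ whose coefficients are the bits of $s$. Independently for each $j$, choose $\mathbf c_j$ uniformly from $\mathcal B_{j,\pi_s(j)}$. Draw $\mathbf w\sim\mathcal N(\mathbf 0,I_n/n)$ and put
$$\mathbf x^\circ=\sum_{j=1}^Ba_j\mathbf c_j+\tau\mathbf w,\qquad\mathbf x=2^{-3n}\lfloor2^{3n}\mathbf x^\circ\rfloor .\tag{4}$$

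Label $q^2$ of the $k$ latent coordinates by the points of $\mathbb F'^2$. Let $\mathbf b\in[0,1]^k$ equal $q^{-1/2}$ on the graph of $\pi_s$ over $\mathbb F'$, and zero elsewhere. It is a dyadic unit vector.

Let $G$ be an $n^6\times n$ standard Gaussian matrix, multiplied by $\sqrt{\pi/2}\,n^{-6}$ and rounded to $n$ binary places. By concentration and a net argument, it satisfies (1) with probability $1-o(1)$; compare [24].

Put $\theta=(1+4\epsilon)\sqrt{ph}$, and define three events.

- $\mathcal E_1$: for every $\ell\ge1$, the sum of any $\ell$ distinct atoms has norm at most $2\sqrt\ell+\ell\theta$.
- $\mathcal E_2$: (1) holds, $\|\mathbf w\|\le2$, $\|\mathbf x\|=1+o(1)$, and the matrix with columns $\mathbf c_1,\dots,\mathbf c_B$ has norm at most $1+o(1)$.
- $\mathcal E_3$: the greatest common divisor of the integers $X_i=2^{3n}x_i$ is a power of two.

The total number $D$ of atoms satisfies $\ln D\le(\frac12+4\epsilon)mh$, so $\sqrt{2\ln D/n}\le\theta$. A fixed sum of $\ell$ atoms is $\mathcal N(\mathbf 0,\ell I_n/n)$. It violates the bound in $\mathcal E_1$ with probability at most
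$$\exp\Bigl(-\tfrac12\bigl(\sqrt n+\sqrt{2\ell\ln D}\bigr)^2\Bigr)\le D^{-\ell}e^{-n/2}.$$
There are at most $D^\ell/\ell!$ such sums, so $\mathrm P(\mathcal E_1^c)\le2e^{-n/2}$.

The chosen atoms are i.i.d. Gaussian, $B=o(n)$, and $\mathbf x^\circ\sim\mathcal N(\mathbf 0,I_n/n)$. Hence $\mathrm P(\mathcal E_2^c)=o(1)$.

Given the chosen atoms, the $X_i$ are independent and have unimodal laws whose largest point mass is $o(1)$. A given odd prime therefore divides $X_i$ with probability at most $\frac13+o(1)\le\frac12$. With probability $1-o(1)$ we have $0<|X_1|\le2^{4n}$, and then $X_1$ has at most $4n$ prime factors. Thus $\mathrm P(\mathcal E_3^c)\le4n2^{1-n}+o(1)$.

**Step 2: The networks.** On $\mathcal E_3$, the extended Euclidean algorithm gives a dyadic $\boldsymbol\xi_0$ with $\langle\boldsymbol\xi_0,\mathbf x\rangle=1$. Take a sufficiently precise dyadic approximation $\boldsymbol\xi_1$ of $\mathbf x/\|\mathbf x\|^2$, and put
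$$\boldsymbol\xi=\boldsymbol\xi_1+(1-\langle\boldsymbol\xi_1,\mathbf x\rangle)\boldsymbol\xi_0 .$$
With a suitable dyadic $\vartheta$, condition (2) holds, and all these numbers have polynomially many digits. Let $\beta$ be the function (3).

Define $\beta'$ on $\mathbb R^k$ in the same way, using $\mathbf b$ for both $\mathbf x$ and $\boldsymbol\xi$, the value $3/2$ for $\kappa$, a corresponding $\vartheta'$, and the first $k$ columns of $G$.

Let $\omega$ list the digits of $\mathbf x,\boldsymbol\xi,\vartheta,\mathbf b,\vartheta'$ in a fixed format. If $\mathcal E_3$ fails or $\|\mathbf x\|\notin[\frac12,2]$, let $\omega$ be zero. Thus $\omega$ is computable in polynomial time from $(s,\mathbf x)$.

Draw a uniform string $r\in\{0,1\}^{2\lambda}$ and an independent uniform binary matrix $H$ with $2\lambda$ rows. With arithmetic modulo two, put
$$\mathsf{ct}=\mathrm{Enc}_s(\omega,r),\qquad\mathsf{tag}=H\omega+r .$$
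Call a key $s'$ *accepted* if it decrypts $\mathsf{ct}$ to a pair $(\omega',r')$ with $H\omega'+r'=\mathsf{tag}$.

Let $\mathcal E_4$ be the event that $s$ is accepted and every accepted key gives $\omega'=\omega$. The matrix $H$ is independent of $(\mathsf{ct},\omega,r)$. A key giving $\omega'\ne\omega$ is therefore accepted with probability $2^{-2\lambda}$. A union bound over the $2^\lambda$ keys, together with correctness of decryption, gives $\mathrm P(\mathcal E_4^c)=o(1)$.

The *public data* are $\mathsf{ct}$, $H$, $\mathsf{tag}$, $G$, and all the labeled atoms, rounded to accuracy $n^{-3}$ per coordinate. From them we build two circuits.

- The circuit $\mathcal C$ scores each rounded atom by its inner product with the input, and runs the ranked decoder over $\mathbb F$.
- The circuit $\mathcal C'$ scores each labeled latent coordinate by the value of the input there, and runs the ranked decoder over $\mathbb F'$.

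Each circuit tries every listed polynomial with binary coefficients as a key. It outputs the string $\omega'$ of the first accepted key, or the zero string if there is none.

Apply Lemma 4 to both circuits, and replace each output $o$ of the resulting networks by $\min\{o,1\}$. Obtain $f$ from the first network by applying the fixed linear map that assembles $\mathbf b$ from its digits. Obtain $g$ from the second by applying the one that assembles $\mathbf x$.

The weights of $f$ and $g$ are computed in polynomial time from the public data alone. Only rounded values of Gaussian variables are used, so the whole construction can be sampled in polynomial time to within TV distance $o(1)$.

**Step 3: The AE is accurate.** Assume $\mathcal E_1\cap\dots\cap\mathcal E_4$. We verify the hypothesis of Lemma 4(a) for both circuits. By $\mathcal E_4$, they output only $\omega$ or zero, and they output $\omega$ whenever $\pi_s$ is listed.

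Let $\|\mathbf v\|_\infty=1$, and suppose that $\mathcal C$ does not list $\pi_s$ on some input within $n^{-3}$ of $\mathbf v$. We show that $\beta(\mathbf v)=0$. Put $\mathbf e=\mathbf v/\|\mathbf v\|$ and $\phi_j=\langle\mathbf e,\mathbf c_j\rangle$.

Apply $\mathcal E_1$ to the $\ell$ atoms having the largest inner products with $\mathbf e$. It shows that the $\ell$-th largest inner product is at most $\theta+2/\sqrt\ell$. The scores used by $\mathcal C$, divided by $\|\mathbf v\|\ge1$, are within $n^{-2}$ of these inner products. With $\theta'=\theta+2n^{-2}$, Lemma 2 and $\mathcal E_2$ give
$$\sum_j(\phi_j-\theta')_+\le2\sqrt\lambda(1+\ln B),\qquad\sum_j\phi_j^2\le1+o(1).\tag{5}$$

Let $\nu=1/p-1$ and $\alpha=\sqrt h\,e^{-\nu/2}$. Writing $a_j=(a_j-\alpha)_++\min\{a_j,\alpha\}$ and using $a_j\le\sqrt h$, we get
$$\sum_ja_j\phi_j\le\theta'\sum_j(a_j-\alpha)_++\sqrt h\sum_j(\phi_j-\theta')_++\Bigl(\sum_j\min\{a_j,\alpha\}^2\Bigr)^{1/2}\Bigl(\sum_j\phi_j^2\Bigr)^{1/2}.\tag{6}$$
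Since $a_j\le\sqrt h\,e^{-(j-1)h/2}$, comparison with integrals yields
$$\sum_j(a_j-\alpha)_+\le\sqrt h+\frac1{\sqrt h}\int_0^\nu(e^{-u/2}-e^{-\nu/2})\,du=\sqrt h+\frac{2-(2+\nu)e^{-\nu/2}}{\sqrt h},$$
$$\sum_j\min\{a_j,\alpha\}^2\le h+\int_0^\infty\min\{e^{-u},e^{-\nu}\}\,du=h+(1+\nu)e^{-\nu}.$$
Substituting these bounds and (5) into (6) gives
$$\sum_ja_j\phi_j\le(1+4\epsilon+o(1))\Bigl[\sqrt p\bigl(2-(2+\nu)e^{-\nu/2}\bigr)+\sqrt{1+\nu}\,e^{-\nu/2}\Bigr]+O\bigl(\sqrt{h\lambda}\ln n\bigr).$$

The bracket equals $\Gamma(p)$, because $\sqrt{1+\nu}=\sqrt p\,(1+\nu)$. The last term is $o(\sqrt p)$, and so are $\tau\|\mathbf w\|$ and $\|\mathbf x-\mathbf x^\circ\|$. Hence, uniformly in $\mathbf v$,
$$\frac{\langle\mathbf e,\mathbf x\rangle}{\|\mathbf x\|}\le\Bigl(1+\frac\eta4+o(1)\Bigr)\Gamma(p)<\rho-\frac3n .$$
By Lemma 3(b), $\beta(\mathbf v)=0$.

Now let $\|\mathbf u\|_\infty=1$, and suppose that $\mathcal C'$ does not list $\pi_s$ on some input within $n^{-3}$ of $\mathbf u$. The $\ell$-th largest coordinate of $\mathbf u/\|\mathbf u\|$ is at most $1/\sqrt\ell$. Lemma 2 gives
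$$\frac{\langle\mathbf u,\mathbf b\rangle}{\|\mathbf u\|}\le\frac{2\sqrt\lambda(1+\ln q)+2qn^{-3}}{\sqrt q}=o(1),$$
since $q\ge n^{\gamma/2}/4$. By Lemma 3(b), $\beta'(\mathbf u)=0$.

Lemma 4(a) therefore applies to both circuits. For all inputs,
$$f(\mathbf v)=\min\{\beta(\mathbf v),1\}\,\mathbf b,\qquad g(\mathbf u)=\min\{\beta'(\mathbf u),1\}\,\mathbf x .$$
Since $\beta'(t\mathbf b)=t$, the set $g([0,1]^k)$ is the segment from $\mathbf 0$ to $\mathbf x$, and $g(f(\mathbf v))=\min\{\beta(\mathbf v),1\}\mathbf x$. Part 1 of the theorem now follows from Lemma 3(a) and (c).

**Step 4: Generating the measurements before the key.** We modify the experiment twice. Each modification changes the joint law of the key, the signal, the public data and $(A,\mathbf y)$ by $o(1)$ in TV distance.

First, replace $\mathbf y$ by $A\mathbf x^\circ+\mathbf z$. This costs at most $\|A(\mathbf x-\mathbf x^\circ)\|/\sigma\le\sqrt n\,2^{-2n}$.

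Second, let $U$ be a matrix with $m$ orthonormal rows whose span contains the rows of $A$. For each atom $\mathbf c$, put $\boldsymbol\zeta(\mathbf c)=\sqrt n\,U\mathbf c$. Given $A$ and $s$, these vectors are i.i.d. $\mathcal N(\mathbf 0,I_m)$. Instead of choosing $\mathbf c_1,\dots,\mathbf c_B$ and $\mathbf w$ as in Step 1, proceed as follows.

1. Draw $\mathbf R_0\sim\mathcal N(\mathbf 0,I_m)$, independently of everything else.
2. For $j=1,\dots,B$, choose $\mathbf c_j\in\mathcal B_{j,\pi_s(j)}$ with probability proportional to
$$\exp\Bigl(-\frac{\|\mathbf R_{j-1}-\sqrt h\,\boldsymbol\zeta(\mathbf c_j)\|^2}{2(1-h)}\Bigr),$$
and define $\mathbf R_j$ by
$$\mathbf R_{j-1}=\sqrt h\,\boldsymbol\zeta(\mathbf c_j)+\sqrt{1-h}\,\mathbf R_j .\tag{7}$$
3. Draw $\mathbf Z\sim\mathcal N(\mathbf 0,I_n)$ and put $\mathbf w=\bigl(U^T\mathbf R_B+(I-U^TU)\mathbf Z\bigr)/\sqrt n$.

To compare this with Step 1, condition on $A$, $s$ and all the bins. For $0\le j\le B$, define experiment $j$ as follows. The atoms $\mathbf c_1,\dots,\mathbf c_j$ are independent and uniform in their bins, and $\mathbf R_j$ is an independent standard normal vector. Earlier vectors $\mathbf R_i$ are defined by (7), and later variables are generated by the procedure above. Experiment $0$ is the new procedure. Experiment $B$ has the law of Step 1.

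In both experiments $j-1$ and $j$, the vector $\mathbf R_{j-1}$ is independent of $\mathbf c_1,\dots,\mathbf c_{j-1}$. By Bayes' rule, the later variables have the same conditional law given $\mathbf R_{j-1}$. Only the law of $\mathbf R_{j-1}$ differs. It is standard normal in one experiment, and in the other it is the mixture of Lemma 1 for the bin $\mathcal B_{j,\pi_s(j)}$. Summing over $j$ and averaging over the bins, the total cost is at most $2Bn^{-3}=o(1)$.

Unrolling (7) gives $\sqrt n\,U\mathbf x^\circ=\mathbf R_0$. In the modified experiment, therefore,
$$\mathbf y=AU^T\mathbf R_0/\sqrt n+\mathbf z,$$
which does not involve the key. Without any further change of law, we may also draw $\mathsf{tag}$ uniformly and independently, and then set $r=H\omega+\mathsf{tag}$.

**Step 5: The reduction.** Implement each of the $B$ choices in Step 4 by comparing a uniform variable on $[0,1]$ with the cumulative probabilities. Let $\Omega$ consist of these variables, the bins, and $A,\mathbf R_0,\mathbf Z,\mathbf z,G,H,\mathsf{tag}$. It is independent of $s$, and it determines $\mathbf y$ and all public data except $\mathsf{ct}$. Given $\Omega$, the plaintext $(\omega,r)$ is a function of $s$.

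A circuit $F_\Omega$ of polynomial size computes this function, except with probability $o(1)$ over $(\Omega,s)$. To see this, hard-wire the required parts of $\Omega$, and $U$, to $10n$ binary places. With probability $1-o(1)$, the following three conditions hold.

- All hard-wired real numbers have magnitude at most $n$.
- Each uniform variable is at least $2^{-n}$ away from the $M$ numbers with which it is compared.
- Each coordinate of $\mathbf x^\circ$ is at least $2^{-4n}$ away from $2^{-3n}\mathbb Z$. This is clear under the Gaussian law of Step 1, and it transfers by Step 4.

Given the earlier choices, we have
$$\mathbf R_j=(1-h)^{-j/2}\Bigl(\mathbf R_0-\sum_{i\le j}a_i\boldsymbol\zeta(\mathbf c_i)\Bigr),\qquad(1-h)^{-j/2}\le1/\tau\le n.$$
The choice probabilities and $\mathbf x^\circ$ can thus be computed in polynomial time with error $n^{O(1)}2^{-10n}$. Under the three conditions, this reproduces every choice and the rounding in (4) exactly.

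The size of $F_\Omega$ is bounded by a polynomial in $n$, and hence in $\lambda$. This polynomial depends neither on $A$, nor on the recovery method, nor on the encryption scheme. We take it as $S$.

Consider an efficient recovery method, and let $P_n=\mathrm P(\|\hat{\mathbf x}-\mathbf x\|<\|\mathbf x\|/\kappa)$. For each $\Omega$, define a distinguisher of polynomial size. It has the other public data, and the bits computed from $(A,\mathbf y)$, hard-wired. Given a ciphertext, it builds $f$ and $g$, runs the recovery method, and outputs one if $g(f(\hat{\mathbf x}))\ne\mathbf 0$.

Suppose that the ciphertext is $\mathrm{Enc}_s(F_\Omega(s))$. Averaged over $\Omega$, this experiment is within TV distance $o(1)$ of the original one. There, if part 1 holds and the method succeeds, then
$$\|g(f(\hat{\mathbf x}))-\mathbf x\|\le\kappa\|\hat{\mathbf x}-\mathbf x\|<\|\mathbf x\|.$$
So the distinguisher outputs one with probability at least $P_n-o(1)$.

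Suppose instead that the ciphertext encrypts the zero string. Then $\mathsf{tag}$ is uniform and independent of the ciphertext and $H$. The probability that any key is accepted is at most $2^\lambda2^{-2\lambda}$. If none is, Lemma 4(b) gives $g\equiv\mathbf 0$. So the distinguisher outputs one with probability at most $2^{-\lambda}$.

Some fixed $\Omega$ therefore gives advantage at least $P_n-o(1)$. By Assumption 1, $P_n=o(1)$, which proves part 2. ∎

### B. Proof of Theorem 2

Put $p=m/n$ and $J=I-A^\dagger A/p$. Since $A^\dagger A$ is an orthogonal projection,
$$\|J\|\le1/p,\qquad J^2=(1/p-1)I-(1/p-2)J .\tag{8}$$

Applying $g$ to a grid of mesh at most $\delta/L$ gives a set $\mathcal F$ of at most $(2+L/\delta)^k$ points. Every point of $g([0,1]^k)$ is within $\sqrt n\,\delta$ of $\mathcal F$. The row space of $A$ is uniformly distributed. By the Johnson–Lindenstrauss inequality, polarization and a union bound, with probability at least $1-e^{-c\epsilon^2m}$,
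$$|\langle J\mathbf e,\mathbf e'\rangle|\le\epsilon\|\mathbf e\|\|\mathbf e'\|\qquad\text{for all }\mathbf e,\mathbf e'\in\mathcal F-\mathbf x .\tag{9}$$

Assume this event. By (8) and (9), such vectors satisfy $\|J\mathbf e\|^2\le(1-p+\epsilon)\|\mathbf e\|^2/p$. The assumption $p\ge1-\kappa^{-2}$ gives $(\kappa^2-1)/p\le\kappa^2$. Therefore
$$\|J\mathbf e\|^2\le\frac2p\|\mathbf e\|^2,\qquad(\kappa^2-1)\|J\mathbf e\|^2\le(\chi^2+\kappa^2\epsilon)\|\mathbf e\|^2 .\tag{10}$$

Choose $\mathbf e,\mathbf e'\in\mathcal F-\mathbf x$ within $\sqrt n\,\delta$ of $\hat{\mathbf x}^t-\mathbf x$ and $\hat{\mathbf x}^{t+1}-\mathbf x$, respectively. Put $\Delta=(\sqrt n\,\delta+\|A^\dagger\mathbf z\|)/p$. Since
$$\mathbf s^{t+1}-\mathbf x=J(\hat{\mathbf x}^t-\mathbf x)+A^\dagger\mathbf z/p,$$
we have $\|\mathbf s^{t+1}-\mathbf x-J\mathbf e\|\le\Delta$. Accuracy of the AE gives $\|\mathbf s^{t+1}-\hat{\mathbf x}^{t+1}\|\le\kappa(\|\mathbf s^{t+1}-\mathbf x\|+\sqrt n\,\delta)$. Hence
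$$\|J\mathbf e-\mathbf e'\|\le\kappa\|J\mathbf e\|+4\kappa\Delta .$$

Square this inequality. Use (9), (10), and the bound $8\Delta\sqrt{2/p}\,\|\mathbf e\|\le\epsilon\|\mathbf e\|^2+32\Delta^2/(p\epsilon)$. The result is
$$\|\mathbf e'\|^2\le2\epsilon\|\mathbf e\|\|\mathbf e'\|+(\chi^2+2\kappa^2\epsilon)\|\mathbf e\|^2+\frac{48\kappa^2\Delta^2}{p\epsilon}.$$
It follows that
$$\|\mathbf e'\|\le(\chi+4\kappa\sqrt\epsilon)\|\mathbf e\|+\frac{7\kappa\Delta}{\sqrt{p\epsilon}}.$$
Since $\chi\le1$, replacing $\mathbf e$ and $\mathbf e'$ by the actual errors adds at most $6\kappa\sqrt n\,\delta$. ∎

## VI. Conclusions

Under a standard cryptographic assumption, the $k\log\frac1\delta$ guarantee for PGD does not extend to general polynomial-size AEs that approximate the projection within a fixed factor $\kappa>1$. No other efficient use of their weights restores it. For bounded $\kappa$ with $1-\kappa^{-2}\ge n^{-1/2+\gamma}$, a latent dimension that is a small power of $n$, and negligible noise, the worst-case number of Gaussian measurements lies between about $\frac14(1-\kappa^{-2})n$ and $(1-\kappa^{-2})n$. In that regime, preconditioned AE-PGD is within a factor of about four of the best efficient method.

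We have not closed this factor. The proof also leaves open the exact cost when $\kappa-1$ is below $n^{-1/2}$, the case of networks of bounded depth, and the case of sensing matrices designed from the weights.
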